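\documentclass[11pt]{elsarticle}
\biboptions{authoryear}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\TN}{\mathcal{T}^N}

\begin{document}

\begin{frontmatter}
\title{Highway toll allocation one cut at a time: short proofs of the characterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a one-way linear highway with non-negative tolls, Soto-Rodr\'iguez, Casas-M\'endez and Saavedra-Nieves (arXiv:2506.22475) characterize the Segments Compensated Sharing method in two ways, one based on linearity and one based on fairness. We derive both theorems, with their hypotheses unchanged, from a single identity: the first $i$ of the $n$ segments receive the tolls of the trips that stay among them, plus the fraction $i/n$ of the tolls of the trips that pass from segment $i$ to segment $i+1$. The proofs need no cooperative games, rooted trees or rank arguments. For completeness, we also prove the same authors' characterization of the Segments Proportional Sharing method and their game-theoretic descriptions of both methods. We close by determining the methods that remain when symmetry is dropped from the characterization based on linearity.
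\end{abstract}
\end{frontmatter}

\paragraph{Highlights}
\begin{itemize}
\item One identity for cumulative payoffs yields both characterizations of compensated sharing.
\item Under sub-highway efficiency, toll component fairness is equivalent to this identity.
\item The axioms based on linearity force the identity through a single invariant.
\end{itemize}

\section{Introduction}

A driver on a toll road usually pays once for a trip over several sections, which may have different operators. The payment must then be divided among them. Cooperative game theory has often been applied to the related question of dividing the cost of a road among its users; see, for instance, \citet{Kuipers2013} and \citet{Gomez2024}.

The division of revenue among the segments of a linear highway was modelled by \citet{Wu2024}, who characterize the method that splits each toll equally along its trip. \citet{Soto2025} add the Segments Proportional Sharing (SPS) and Segments Compensated Sharing (SCS) methods. They give one axiomatization of the former and two of the latter, and identify the methods with the $\tau$-value and the average tree (AT) solution of an associated game. \citet{Shan2026} extend both methods to general networks. Their characterization of compensated sharing uses different axioms, on a domain enlarged by rooted problems.

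The two axiomatizations of the SCS method are our main subject. The arXiv version of \citet{Soto2025} states them without printing proofs, so we compare with the arguments for their counterparts in graph games, which are the closest we know. \citet{Herings2008} characterize the AT solution by component efficiency and component fairness. For uniqueness, they turn the axioms into a system of linearly independent equations, one for each link and one for each component. For existence, they root the tree at each player, form the hierarchical outcomes of \citet{Demange2004}, and show that their average satisfies the axioms. \citet{Beal2012} study a weighted form of this fairness axiom. \citet{Mishra2010} characterize the AT solution by efficiency, linearity, a dummy property, a symmetry property and independence in unanimity games. The usual argument for such axioms computes the AT solution on unanimity games and then recovers every payoff vector by recursion on the size of the coalition.

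In this paper, we work with the total paid to the segments on one side of a cut. That component efficiency and component fairness determine this total is an idea of \citet{Herings2008}. Our contribution is to make these totals carry the whole proof of both theorems. A one-line telescoping computation shows that they describe the SCS method, which removes the rooted trees and the linear system. Existence and uniqueness under fairness then become one equivalence. Under the other axioms, the total is unchanged when a trip across the cut is extended, so it can be read off from the trip over the whole highway. The complete argument consists of Lemma~\ref{lem:cut} and the proofs of Theorems~\ref{th:lin} and~\ref{th:fair}, and it quotes no earlier result.

We also prove the other three theorems of \citet{Soto2025}, and all five keep their original numbers. These three proofs are short and direct, but we claim no new idea for them. In particular, the characterization of the SPS method follows the pattern of the axiomatization of the $\tau$-value by \citet{Tijs1987}, and \citet{Shan2026} have network versions of both SPS theorems.

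Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:meth} defines the methods and proves the cut identity. Sections~\ref{sec:SPS} and~\ref{sec:SCS} treat the SPS and SCS methods and can be read independently. Section~\ref{sec:family} applies the argument to a wider family, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

Throughout, $n\ge 1$ is fixed and $N=\{1,\dots,n\}$. The first subsection is needed only for Theorems~\ref{th:tau} and~\ref{th:AT}.

\subsection{Cooperative game theory concepts}

A TU-game is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. The utopia payoff and the minimal right of player $i$ are
\[
M_i=v(N)-v(N\setminus\{i\}),\qquad
m_i=\max_{S\ni i}\Big(v(S)-\sum_{j\in S\setminus\{i\}}M_j\Big).
\]
If $m\le M$ and some convex combination of $m$ and $M$ has coordinate sum $v(N)$, then that vector is unique. It is the $\tau$-value $\tau(v)$ of \citet{Tijs1981}.

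Suppose the players are arranged on a line, and put $L_i=\{1,\dots,i-1\}$ and $R_i=\{i+1,\dots,n\}$. The AT solution of \citet{Herings2008}, in the form used by \citet{Soto2025}, is
\begin{equation}\label{eq:AT}
\begin{split}
AT_i(v)={}&\frac{i-1}{n}\big(v(R_i\cup\{i\})-v(R_i)\big)+\frac1n\big(v(N)-v(L_i)-v(R_i)\big)\\
&+\frac{n-i}{n}\big(v(L_i\cup\{i\})-v(L_i)\big).
\end{split}
\end{equation}

\subsection{Highway toll allocation problem}

In the model of \citet{Wu2024}, the elements of $N$ are the consecutive segments of a one-way road. For $h\le k$, the trip $[h,k]$ enters at $h$, uses the segments $h,\dots,k$, and exits at $k$. It raises a toll $t_{hk}\ge0$. With $t_{hk}=0$ for $h>k$, these numbers form a toll matrix $T$, and $\TN$ is the set of all toll matrices. A method is a map $f:\TN\to\mathbb{R}^N_+$. The unitary matrix $\delta^{hk}$ has toll $1$ on $[h,k]$ and $0$ on all other trips, so $T=\sum_{h\le k}t_{hk}\delta^{hk}$. In the segments allocation game of $T$, the worth $v^{Se}(S)$ is the total toll of the trips that use only segments in $S$.

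We write $\sigma(T)$ for the sum of all tolls. The tolls of the trips that enter at, use, and exit at segment $i$ are, respectively,
\[
e_i(T)=\sum_{k\ge i}t_{ik},\qquad u_i(T)=\sum_{h\le i\le k}t_{hk},\qquad x_i(T)=\sum_{h\le i}t_{hi}.
\]
We omit the argument $T$ when it is clear. Segment $i$ is essential if $u_i>0$. A set $E$ of consecutive segments is a sub-highway for $T$ if every trip with positive toll that meets $E$ lies within $E$. In particular, $N$ is always a sub-highway.

The next three properties come from \citet{Wu2024}. Here and below, each requirement is imposed on all matrices in $\TN$ to which it applies.

\medskip
\noindent\textbf{Efficiency} $\sum_{i\in N}f_i(T)=\sigma(T)$.

\medskip
\noindent\textbf{Inessential segment} If $u_i(T)=0$, then $f_i(T)=0$.

\medskip
\noindent\textbf{Sub-highway efficiency} If $E$ is a sub-highway for $T$, then $\sum_{i\in E}f_i(T)$ is the total toll of the trips within $E$.

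\section{Toll allocation methods}\label{sec:meth}

We now recall the two methods. Let $d(T)=(t_{11},\dots,t_{nn})$, and let $T^0$ be $T$ with its diagonal replaced by zeros. Division in proportion to use is the map
\[
g(T)=\frac{\sigma(T)}{\sum_{j\in N}u_j(T)}\,u(T)\quad\text{for }T\ne0,\qquad g(0)=0.
\]

\begin{definition}[\citealp{Soto2025}]
The SPS method is $f^{Sp}(T)=d(T)+g(T^0)$.
\end{definition}

For diagonal $T$, the original formula contains the quotient $0/0$. Like \citet{Shan2026}, we take that term to be zero. Theorem~\ref{th:SPS} shows that the axioms leave no other choice.

\begin{definition}[\citealp{Soto2025}]
The SCS method pays segment $i$ the amount
\begin{equation}\label{eq:SCS}
f^{Sc}_i(T)=\frac{(i-1)\,e_i+u_i+(n-i)\,x_i}{n}.
\end{equation}
\end{definition}

For $0\le i\le n$, \emph{cut $i$} separates the first $i$ segments from the others. Given a method $f$, put
\[
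F_i(T)=\sum_{j\le i}f_j(T),\qquad A_i(T)=\sum_{h\le k\le i}t_{hk},\qquad C_i(T)=\sum_{h\le i<k}t_{hk}.
\]
These are the total paid before the cut, the toll of the trips that end before it, and the toll of the trips that cross it. Note that $F_0=A_0=C_0=C_n=0$ and $A_n=\sigma$.

\begin{lemma}\label{lem:cut}
A method $f$ equals $f^{Sc}$ if and only if it satisfies the cut identity
\begin{equation}\label{eq:cut}
F_i(T)=A_i(T)+\frac in\,C_i(T)\qquad\text{for all }T\in\TN\text{ and }0\le i\le n.
\end{equation}
\end{lemma}

\begin{proof}
Both sides vanish at $i=0$, so \eqref{eq:cut} holds if and only if their increments from $i-1$ to $i$ agree for all $i\in N$. The increment on the left is $f_i(T)$. Since $A_i-A_{i-1}=x_i$, $C_i=u_i-x_i$ and $C_{i-1}=u_i-e_i$, the increment on the right is
\[
x_i+\frac in(u_i-x_i)-\frac{i-1}{n}(u_i-e_i)=f_i^{Sc}(T).\qedhere
\]
\end{proof}

\begin{example}
Let $n=5$ and $T=\delta^{24}$. The right side of \eqref{eq:cut} takes the values $0,0,2/5,3/5,1,1$ at the cuts $0,\dots,5$. Taking differences gives $f^{Sc}(T)=(0,2/5,1/5,2/5,0)$.
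\end{example}

\section{Characterization of the Segments Proportional Sharing method}\label{sec:SPS}

Both results of this section come from separating the diagonal of $T$ from the other tolls.

\subsection{Properties}

\citet{Soto2025} use two further properties. The first concerns changes of currency and of single-segment tolls, and the second ties payoffs to use.

\medskip
\noindent\textbf{Covariance} If $T$ and $T'=bT+\operatorname{diag}(a)$ are toll matrices, with $b\ge0$ and $a\in\mathbb{R}^N$, then $f(T')=bf(T)+a$.

\medskip
\noindent\textbf{Weighted segment symmetry} If $d(T)=0$ and $i,j$ are essential, then $f_i(T)/f_j(T)=u_i(T)/u_j(T)$.

\begin{theorem}\label{th:SPS}
A method satisfies efficiency, the inessential segment property, weighted segment symmetry and covariance if and only if it is $f^{Sp}$.
\end{theorem}

\begin{proof}
Let $f$ have the four properties. Weighted segment symmetry and the inessential segment property make $f(T^0)$ a multiple of $u(T^0)$, and efficiency then gives $f(T^0)=g(T^0)$. Covariance with $b=1$ and $a=d(T)$ yields $f(T)=f^{Sp}(T)$.

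Conversely, $f^{Sp}$ is efficient because the coordinates of $g(T^0)$ sum to $\sigma(T^0)$. It is covariant because $g(bT^0)=b\,g(T^0)$ for $b\ge0$. If $u_i(T)=0$, then $t_{ii}=u_i(T^0)=0$, so segment $i$ receives $0$. If $d(T)=0$ and some segment is essential, then $f^{Sp}(T)$ is a positive multiple of $u(T)$, which gives weighted segment symmetry.
\end{proof}

\subsection{Relation with the segments allocation game}

The minimal rights can be computed by counting trips, without appealing to convexity of the game.

\begin{theorem}\label{th:tau}
The equality $f^{Sp}(T)=\tau(v^{Se})$ holds for every $T\in\TN$.
\end{theorem}

\begin{proof}
Removing $i$ from $N$ loses exactly the trips that use $i$, so $M=u(T)$. If $i\in S$, every trip within $S$ other than $[i,i]$ uses a segment of $S\setminus\{i\}$. Hence $v^{Se}(S)\le t_{ii}+\sum_{j\in S\setminus\{i\}}M_j$, with equality for $S=\{i\}$. Thus $m=d(T)$ and $M-m=u(T^0)\ge0$. Since $\sigma(T^0)\le\sum_j u_j(T^0)$, the efficient vector $f^{Sp}(T)$ has the form $m+\beta(M-m)$ with $0\le\beta\le1$.
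\end{proof}

\section{Characterizations of the Segments Compensated Sharing method}\label{sec:SCS}

We come to the two main theorems. By Lemma~\ref{lem:cut}, it suffices to compare each list of axioms with the cut identity.

\subsection{Properties}

The first characterization of \citet{Soto2025} adds three properties to efficiency and the inessential segment property.

\medskip
\noindent\textbf{Weak segment symmetry} For every $t\ge0$, all coordinates of $f(t\delta^{1n})$ are equal.

\medskip
\noindent\textbf{Indifference to individual extensions} If $1<h<j\le k$, then $f_j(\delta^{h-1,k})=f_j(\delta^{hk})$. If $h\le j<k<n$, then $f_j(\delta^{h,k+1})=f_j(\delta^{hk})$.

\medskip
\noindent\textbf{Linearity} $f(bT+b'T')=bf(T)+b'f(T')$ for all $b,b'\ge0$.

\begin{theorem}\label{th:lin}
A method satisfies efficiency, linearity, the inessential segment property, weak segment symmetry and indifference to individual extensions if and only if it is $f^{Sc}$.
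\end{theorem}

\begin{proof}
Let $f$ have the five properties. Both sides of \eqref{eq:cut} are linear in $T$, so it suffices to prove it for unitary matrices, where it reads
\begin{equation}\label{eq:unit}
F_i(\delta^{hk})=\begin{cases}0,& i<h,\\ i/n,& h\le i<k,\\ 1,& k\le i.\end{cases}
\end{equation}
By the inessential segment property and efficiency, the segments outside the trip receive $0$ and those on it receive $1$ in total. This settles the first and last cases.

Let $h\le i<k$. Move the exit from $k$ to $n$, one segment at a time. No segment $j\le i$ is ever the exit, so its payoff does not change: this follows from indifference if $j\ge h$, and the payoff stays $0$ if $j<h$. Next move the entrance from $h$ to $1$. Each segment $j>i$ is on the trip and is never the entrance, so by indifference its payoff does not change. By efficiency, $F_i$ does not change either. Therefore
\begin{equation}\label{eq:inv}
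F_i(\delta^{hk})=F_i(\delta^{hn})=F_i(\delta^{1n}),
\end{equation}
and the last term is $i/n$ by weak segment symmetry and efficiency.

Conversely, \eqref{eq:SCS} is linear in $T$, and it vanishes when $u_i=0$, because then $e_i=x_i=0$. Efficiency is \eqref{eq:cut} at $i=n$. By \eqref{eq:unit} and linearity, $f^{Sc}(t\delta^{1n})=(t/n,\dots,t/n)$. Finally, an extension changes none of $e_j,u_j,x_j$ for the segments $j$ named in the indifference property, so it does not change $f_j^{Sc}$.
\end{proof}

The second characterization concerns the losses caused by closing the road at a cut.

\medskip
\noindent\textbf{Toll component fairness} Let $1\le i<n$, and let $T'$ arise from $T$ by setting to zero the tolls of all trips that cross cut $i$. Then
\[
\frac1i\sum_{j\le i}\big(f_j(T)-f_j(T')\big)=\frac1{n-i}\sum_{j>i}\big(f_j(T)-f_j(T')\big).
\]

\begin{theorem}\label{th:fair}
A method satisfies sub-highway efficiency and toll component fairness if and only if it is $f^{Sc}$.
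\end{theorem}

\begin{proof}
If $E=\{r+1,\dots,s\}$ is a non-empty sub-highway, then $C_r=C_s=0$. By \eqref{eq:cut}, $f^{Sc}$ pays $E$ the amount $A_s-A_r$. This is the toll of the trips that exit in $E$, and those with positive toll lie within $E$. So $f^{Sc}$ is sub-highway efficient.

It remains to show that, for any sub-highway efficient $f$, toll component fairness is equivalent to \eqref{eq:cut}. Such an $f$ is efficient, so \eqref{eq:cut} holds at $i=n$, and it is trivial at $i=0$. Take $T$, $i$ and $T'$ as in the fairness property. In passing from $T$ to $T'$, all segments together lose $C_i(T)$. The first $i$ segments form a sub-highway for $T'$, so they lose $D=F_i(T)-A_i(T)$. Fairness therefore says that
\[
\frac Di=\frac{C_i(T)-D}{n-i},\qquad\text{or equivalently}\qquad D=\frac in\,C_i(T).
\]
This is \eqref{eq:cut} at $T$ and $i$.
\end{proof}

\subsection{Relation with the segments allocation game}

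The connection with the AT solution was not used above. It follows by comparing formulas.

\begin{theorem}\label{th:AT}
The equality $f^{Sc}(T)=AT(v^{Se})$ holds for every $T\in\TN$.
\end{theorem}

\begin{proof}
For $v=v^{Se}$, the three differences in \eqref{eq:AT} count the trips that enter at $i$, use $i$, and exit at $i$. They equal $e_i$, $u_i$ and $x_i$, so \eqref{eq:AT} becomes \eqref{eq:SCS}.
\end{proof}

\section{A general family of compensated methods}\label{sec:family}

In the proof of Theorem~\ref{th:lin}, symmetry was needed only to evaluate the last term of \eqref{eq:inv}. The same argument therefore describes the methods that satisfy the other axioms. For a probability vector $p$ on $N$, put $P_i=\sum_{j\le i}p_j$ and
\begin{equation}\label{eq:fp}
f^p_i(T)=P_{i-1}\,e_i+p_i\,u_i+(1-P_i)\,x_i.
\end{equation}
These methods are known. They are the random tree solutions of \citet{Beal2010} applied to $v^{Se}$, and \citet{Shan2026} weight compensated sharing in the same way. The uniform vector gives $f^{Sc}$. Call $f$ additive if $f(T+T')=f(T)+f(T')$ for all $T,T'\in\TN$.

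\begin{proposition}\label{prop:family}
A method satisfies efficiency, additivity, the inessential segment property and indifference to individual extensions if and only if it is $f^p$ for some probability vector $p$.
\end{proposition}

\begin{proof}
Expression \eqref{eq:fp} equals $x_i+P_i(u_i-x_i)-P_{i-1}(u_i-e_i)$. As in Lemma~\ref{lem:cut}, it follows that $f=f^p$ if and only if $F_i=A_i+P_iC_i$ for all $T$ and $i$. The case $i=n$ shows that $f^p$ is efficient. The other three properties follow from \eqref{eq:fp} just as they did from \eqref{eq:SCS}.

Let $f$ have the four properties. We first apply the standard argument for Cauchy's equation. The function $b\mapsto f_j(bT)$ on $\mathbb{R}_+$ is additive and non-negative, hence non-decreasing. It equals $bf_j(T)$ for rational $b$, and so for all $b\ge0$. Thus $f$ is linear.

By efficiency, $p=f(\delta^{1n})$ is a probability vector. The first and last cases of \eqref{eq:unit}, as well as \eqref{eq:inv}, were proved without symmetry. They give $F_i=A_i+P_iC_i$ on unitary matrices, and linearity extends this to $\TN$.
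\end{proof}

The proof also shows that linearity may be replaced by additivity in Theorem~\ref{th:lin}, because methods take non-negative values.

\section{Concluding remarks}\label{sec:concl}

On a linear highway, the two axiomatizations of the SCS method impose the same condition: a toll that crosses a cut is divided between the two sides in proportion to their numbers of segments. Table~\ref{tab:compare} lists the steps of the graph-game approach that this description replaces.

\begin{table}[h!]
\centering\small
\begin{tabular}{p{0.25\textwidth}p{0.33\textwidth}p{0.31\textwidth}}
\toprule
Step & Through graph games & Through cuts\\
\midrule
Describing the method & Average over $n$ rooted trees & One telescoping computation\\
Fairness characterization & Independent linear equations, and a separate existence proof & One reversible equation in $D$\\
Linearity characterization & Recursion on payoff vectors of unanimity games & One invariant, equation \eqref{eq:inv}\\
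\bottomrule
\end{tabular}
\caption{Ingredients of the two approaches to the SCS method.}
\label{tab:compare}
\end{table}

The argument relies on the fact that closing one connection separates the road into two parts. It does not cover the networks with cycles studied by \citet{Shan2026}, and we leave open whether their extension of the SCS method has an equally short description.

\end{document}
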